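\documentclass[12pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\I}{\mathrm{i}}
\newcommand{\E}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\wF}{w_{\mathrm{F}}}
\newcommand{\Flin}{F_{\mathrm{lin}}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}

\title{Sharp decay and sampling conditions for uniqueness in phase contrast imaging from a single hologram}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In propagation-based phase contrast imaging, a complex-valued object has to be recovered from the intensity of its Fresnel diffraction pattern. Maretzke proved that one such hologram, known on an open set, determines any compactly supported object. We obtain sharp relaxations of both hypotheses for the full nonlinear problem. For every reference wave admitted in his theorem, we find the exact rate of Gaussian decay that can replace compact support. For plane wave illumination, and for every uniformly continuous reference bounded away from zero, we show that only the difference of two integrable objects needs a decay rate, and only in one direction. It also suffices that two square-integrable objects differ only on a set of finite measure. Finally, samples of a plane wave hologram on a lattice determine an object supported in a box, and we find the critical size of the box. In one dimension and for generic pitch, the critical sampling rate is twice the Nyquist rate. As an application, we prove uniqueness in phase contrast tomography for unbounded samples, with no restriction on phase-wrapping.
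\end{abstract}

\section{Introduction}\label{S1}

Thin specimens made of light elements hardly absorb hard X-rays, but they shift their phase appreciably. Propagation-based imaging makes these shifts visible by letting the transmitted wave travel some distance before its intensity is recorded \cite{Paganin}. The unknown then consists of two real functions, phase shift and absorption, while the data consist of one. Uniqueness can therefore hold only under prior assumptions on the object, and one would like to know which assumptions are really needed.

In the \emph{far field}, the data are the modulus of a Fourier transform. Even for compactly supported objects, translations and conjugate reflections go undetected, and in one dimension there are usually many further ambiguities. We refer to the surveys \cite{KST,GKR}.

In the \emph{near field}, the unscattered beam acts as a reference wave. Jonas and Louis \cite{JL} proved uniqueness for compactly supported objects from two holograms. Maretzke \cite{M15} showed that one is enough. He considered the operators
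\begin{subequations}\label{eq:ops}
\begin{align}
 F(h)(\xi)&=\bigl|\FF(\check p)(\xi)\,\E^{\alpha\xi^2}+\FF(wh)(\xi)\bigr|^2,\\
 \Flin(h)(\xi)&=F(h)(\xi)-|\FF(wh)(\xi)|^2,\qquad \xi\in\R^m,
\end{align}
\end{subequations}
where $\FF f(\xi)=(2\pi)^{-m/2}\int f(x)\E^{-\I x\cdot\xi}\dd x$, the function $w$ is smooth and nowhere zero, $\check p\neq0$ is a compactly supported distribution and $\alpha\in\C\setminus\R$. His theorem states that the restriction of $F(h)$ or $\Flin(h)$ to a nonempty open set determines any compactly supported distribution $h$.

Later, Maretzke and Hohage \cite{MH17} proved that the \emph{linearized} plane wave problem is well-posed for objects supported in a strip. They reduce it to an uncertainty principle for the Fourier transform. For that linear problem, the same reduction makes the theorems of Hardy \cite{Hardy} and of Benedicks, Amrein and Berthier \cite{Ben,AB} applicable, but it does not accommodate the quadratic term in $F$. Finite detectors with continuous data are analysed in \cite{M18}. Further uniqueness theorems concern the Helmholtz equation outside a bounded scatterer \cite{Nov,NN}, objects placed next to a known background \cite{HNS} and intensity correlations under partially coherent illumination \cite{HKM}. To our knowledge, the published uniqueness results for the nonlinear operator $F$ on general complex objects still require compact support and data on a continuum.

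This paper relaxes each of these requirements and shows where uniqueness breaks down. For $a>0$, we describe Gaussian decay at rate $a$ by the space of distributions
\[
 \GG_a:=\{f\in\mathscr S'(\R^m):\ \E^{bx^2}f\in\mathscr S'(\R^m)\text{ for all }b<a\}.
\]
Our first result is a necessary and sufficient condition for the whole family \eqref{eq:ops}.

\begin{theorem}[Exact decay threshold]\label{thm:1}
Let $w\in C^\infty(\R^m)$ be nowhere zero, let $\check p\ne0$ be a compactly supported distribution, and let $\alpha\in\C$ and $a>0$. Put $\rho:=1/(8a)$, $\kappa:=-\Re\alpha$ and
\[
 B_\rho(\kappa):=\begin{cases}2\rho+\sqrt{\kappa(2\rho-\kappa)}&\text{if }0\le\kappa\le2\rho,\\ \rho&\text{otherwise.}\end{cases}
\]
On the space of distributions $h$ with $wh\in\GG_a$, the operators \eqref{eq:ops} are well-defined, and
\[
 F\text{ is injective}\iff|\Im\alpha|>B_\rho(\kappa),\qquad
 \Flin\text{ is injective}\iff|\Im\alpha|>\rho .
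\]
Whenever one of them is injective, it remains so if the data are restricted to an arbitrary set of positive Lebesgue measure.
\end{theorem}

Since $B_\rho\le3\rho$, both operators are injective for $a>3/(8|\Im\alpha|)$. Compactly supported distributions lie in every $\GG_a$, so the theorem of \cite{M15} is a special case.

For the next two results, let $\wF(x):=\E^{\I x^2/2}$ and $\gamma:=\E^{-\I m\pi/4}$. The Fresnel propagator and the hologram with reference wave $r$ are given by
\begin{equation}\label{eq:D}
 \DD h:=\gamma\,\wF\,\FF(\wF h),\qquad I_r(h):=|r+\DD h|^2 .
\end{equation}
Plane wave illumination is the case $r=1$. It corresponds to \eqref{eq:ops} with $w=\wF$, constant $\FF(\check p)$ and $\alpha=-\I/2$. If the reference does not fade out at infinity, then neither it nor the scattered wave needs to be analytic.

\begin{theorem}[One-sided decay and sets of finite measure]\label{thm:2}
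Let $r:\R^m\to\C$ be uniformly continuous with $\inf|r|>0$. Each of the following conditions implies $h=\tilde h$.
\begin{itemize}
\item[(a)] $h,\tilde h\in L^1(\R^m)$, the holograms $I_r(h)$ and $I_r(\tilde h)$ agree on some half-space $\{\xi_1>T\}$, and
\[
 \int_{x_1>0}|h-\tilde h|\,\E^{ax_1^2}\dd x<\infty\qquad\text{for some }a>\tfrac14 .
\]
\item[(b)] $h,\tilde h\in L^2(\R^m)$, and the sets $\{h\ne\tilde h\}$ and $\{I_r(h)\neq I_r(\tilde h)\}$ have finite measure.
\end{itemize}
For $r=1$, condition (a) with $a=1/4$ is not sufficient. Moreover, for $m\ge2$ and every $\varepsilon>0$, there are Schwartz functions $h\neq\tilde h$ with $I_1(h)=I_1(\tilde h)$ that are supported in the cross $\{|x_1|<\varepsilon\}\cup\{|x_2|<\varepsilon\}$.
\end{theorem}

Thus an integrable object that is known on a half-space is determined everywhere, whereas knowing it on a quadrant is not enough.

The third result concerns data on a lattice. For $\theta\in\R$, set
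\begin{equation}\label{eq:lambda}
 \lambda(\theta):=\begin{cases}1/2&\text{if $\theta$ is irrational},\\ \lfloor N/2\rfloor/N&\text{if $\theta$ is rational with reduced denominator $N\geq 1$.}\end{cases}
\end{equation}

\begin{theorem}[Exact sampling threshold]\label{thm:3}
Let $\tau>0$ and $\ell_\tau:=2\pi\lambda(\tau^2/\pi)/\tau$. Let $\Omega\subset\R^m$ be an axis-parallel box with side lengths $0<\ell_1\le\dots\le\ell_m$.
\begin{itemize}
\item[(a)] Suppose that $\ell_1<\ell_\tau$ and $\ell_m<2\pi/\tau$. If $h,\tilde h\in L^1(\R^m)$ agree outside $\Omega$ and $I_1(h)=I_1(\tilde h)$ at all but finitely many points of $\tau\Z^m$, then $h=\tilde h$.
\item[(b)] Suppose that $\ell_1>\ell_\tau$ or $\ell_m>2\pi/\tau$. Then some translate of $\Omega$ supports smooth functions $h\ne\tilde h$ with $I_1(h)=I_1(\tilde h)$ on $\tau\Z^m$.
\end{itemize}
\end{theorem}

For $m=1$ and irrational $\tau^2/\pi$, the critical sampling rate is $\ell_1/\pi$. This is twice the Nyquist rate of the complex field, so the number of real samples needed is the same as if the phase could be measured. For comparison, the reference-free scheme of \cite{YPB}, which uses structured modulations, works at four times the Nyquist rate.

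Section~\ref{S2} describes the imaging model and the consequences for it. Section~\ref{S3} provides the tools from complex and harmonic analysis, and the theorems are proved in Section~\ref{S4}.

\section{Physical problem}\label{S2}

We use the model of \cite{M15}, which rests on the paraxial and projection approximations; see \cite{Paganin,JL} for their justification. A probe $p$ of wavenumber $k$ passes in the $z$-direction through a sample with refractive index $1-\delta+\I\beta$. The sample multiplies the probe by the transmission function
\[
 o=\exp\Bigl(-\I k\int(\delta-\I\beta)\dd z\Bigr).
\]
The detector is at distance $d>0$, and we measure lateral lengths in units of $(d/k)^{1/2}$. Up to a constant phase, propagation to the detector is then the operator $\DD$ in \eqref{eq:D}. It is the Fourier multiplier with symbol $\E^{-\I\xi^2/2}$. In particular, $\DD$ is unitary on $L^2$, commutes with translations, acts factorwise on tensor products and satisfies $\DD1=1$ and $\overline{\DD f}=\DD^{-1}\bar f$. By \eqref{eq:D}, it maps $L^1$ to continuous functions that vanish at infinity. The recorded intensity is
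\[
 I=|\DD(po)|^2=I_r(h)\qquad\text{with}\qquad r=\DD p,\quad h=p\,(o-1).
\]

For a plane wave we have $p=r=1$. For a Gaussian beam $p=\E^{-\nu x^2}$ with $\Re\nu>0$, the function $\FF(\wF p)$ is a nonzero multiple of $\E^{\alpha\xi^2}$ with $\alpha=1/(2\I-4\nu)$. Hence $I=F(h)$ with $w=\wF$.

\begin{cor}[Imaging without a support constraint]\label{cor:1}\leavevmode
\begin{itemize}
\item[(i)] Let $p=1$ and $a>1/4$. Transmission functions with $\E^{ax^2}(o-1)\in L^1$ are determined within this class by $I$ on any set of positive measure. This fails for every $a<1/4$.
\item[(ii)] Let $p=\E^{-\nu x^2}$ with $\Re\nu>0$, let $\alpha=1/(2\I-4\nu)$ and $b>0$. Transmission functions in $1+\GG_b$ are determined within this class by $I$ on a set of positive measure if and only if $|\Im\alpha|>B_\rho(-\Re\alpha)$, where $\rho=1/(8b+8\Re\nu)$.
\end{itemize}
\end{cor}

\begin{proof}
In (i), the intensity is real-analytic, so it is known everywhere and Theorem~\ref{thm:2}(a) applies. The counterexample is \eqref{eq:gauss} below. For (ii), multiplication by $\wF p$ maps $\GG_b$ bijectively onto $\GG_{b+\Re\nu}$, so Theorem~\ref{thm:1} applies.
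\end{proof}

For a plane wave, Theorem~\ref{thm:1} gives the critical rate $a=1/2$ for $F$ and $a=1/4$ for $\Flin$. This is consistent with (i), because the ambiguous pair at $a=1/2$ contains a point scatterer. For $\kappa>0$ and $w=\wF$, all the ambiguous pairs that we construct are Schwartz functions.

In physical units, let $\Delta$ be the pixel pitch and assume that $k\Delta^2/(\pi d)$ is irrational. Theorem~\ref{thm:3} then asks for a support narrower than $\pi d/(k\Delta)$ in one direction and narrower than twice this length in the others. Finitely many pixels may be missing, for example behind a beam stop.

In \emph{tomography}, the sample is rotated in the $(x_1,z)$-plane. For the angle $\vartheta\in\mathbb S^1$, the transmission function is $o_\vartheta=\exp(-\I k\RR_\vartheta(\delta-\I\beta))$, where $\RR_\vartheta$ is the Radon transform in that plane \cite{Natterer}. The result in \cite{M15} assumes compact support and $0\le k\RR_\vartheta\delta<2\pi$. For bounded refractive indices, the first condition can be weakened and the second can be dropped.

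\begin{cor}[Tomography with arbitrary phase-wrapping]\label{cor:2}
Let $p=1$, and let $V\subset\mathbb S^1$ have positive measure. Consider the objects $\delta-\I\beta\in L^1\cap L^\infty(\R^{m+1})$ that vanish outside some cylinder $\{x_1^2+z^2\le R^2\}$. They are determined within this class by the holograms for $\vartheta\in V$ on any half-space $\{\xi_1>T\}$. Within the subclass of compactly supported objects, the half-space may be replaced by any set of positive measure.
\end{cor}

The proof is given at the end of Section~\ref{S4}. For tomographic phase unwrapping in a discrete model, see \cite{Fann}.

\section{Mathematical preliminaries}\label{S3}

We begin with entire functions of order two. In the next lemma and in Lemma~\ref{lem:asym}, the decay rate $a$ enters through the disc
\[
 K_\rho:=\{\zeta\in\C:|\zeta+\rho|\le\rho\},\qquad\rho=1/(8a).
\]

\begin{lemma}[Fourier transforms of $\GG_a$]\label{lem:PW}\leavevmode
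\begin{itemize}
\item[(i)] If $f\in\GG_a$, then $\FF f$ extends to an entire function on $\C^m$. For each $0<b<a$ there are $C,N$ such that $|\FF f(z)|\le C(1+|z|)^N\E^{|\Im z|^2/(4b)}$.
\item[(ii)] If $\zeta\in K_\rho$ and $\check p$ is a compactly supported distribution, then $\FF(\check p)\E^{\zeta\xi^2}\in\FF(\GG_a)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) We have $\FF f(z)=(2\pi)^{-m/2}\langle\E^{bx^2}f,\E^{-bx^2-\I x\cdot z}\rangle$. The test function depends holomorphically on $z$. Completing the square shows that each of its Schwartz seminorms obeys a bound of the stated form.

(ii) The case $\zeta=0$ is clear. Otherwise, $\zeta\in K_\rho$ is equivalent to $\Re(1/(4\zeta))\le-a$. The inverse Fourier transform is a multiple of $\check p*\E^{x^2/(4\zeta)}$, which is $O(\E^{-ax^2+C|x|})$.
\end{proof}

For an entire function $f$ on $\C$, write $f^*(z):=\overline{f(\bar z)}$ and
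\[
 H_f(\phi):=\limsup_{t\to\infty}\,t^{-2}\log\max_\pm|f(\pm t\E^{\I\phi/2})| .
\]
Then $H_{f^*}(\phi)=H_f(-\phi)$, $H_{fg}\le H_f+H_g$ and $H_{f+g}\le\max(H_f,H_g)$. We need three classical facts.

\begin{theorem}[Growth of holomorphic functions \cite{Levin,SS,Titch}]\label{thm:classical}\leavevmode
\begin{itemize}
\item[(i)] If $f\not\equiv0$ is entire and $\log|f(z)|\le C(1+|z|^2)$, then there is a nonempty compact convex set $K\subset\C$ with $H_f(\phi)=\max_{\zeta\in K}\Re(\zeta\E^{\I\phi})$.
\item[(ii)] If $q\not\equiv0$ is entire of order at most one, then $\log|q(t\E^{\I\phi})|=o(t^2)$ as $t\to\infty$, for almost every $\phi$.
\item[(iii)] Let $f$ be continuous on $\{\Re z\ge0\}$ and holomorphic in the interior. If $|f(z)|\le C\E^{C|z|}$ and $|f(\I y)|\le C\E^{-\varepsilon|y|}$ for some $\varepsilon>0$ and all $y\in\R$, then $f=0$.
\end{itemize}
\end{theorem}

Part (i) is the trigonometric convexity of the Phragm\'en--Lindel\"of indicator \cite[Lectures 8 and 9]{Levin}. Indeed, $H_f$ is the maximum of the order-two indicator at $\phi/2$ and at $\phi/2+\pi$. It is therefore finite, $2\pi$-periodic and trigonometrically convex, and so it is a support function. For (ii), Hadamard's factorization and \cite[Chapter 5, Lemma 5.3]{SS} give $\log|q(z)|\ge-C|z|^{3/2}$ for large $z$ outside the discs of radius $|z_j|^{-2}$ about the zeros $z_j\neq0$. The angles subtended by these discs are summable, so almost every ray meets only finitely many of them. Part (iii) is Carlson's theorem \cite[\S5.8]{Titch}.

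The proof of Theorem~\ref{thm:1} compares the growth of a function in conjugate directions.

\begin{lemma}[Asymmetry of growth]\label{lem:asym}
Let $c\not\equiv0$ be entire with $\log|c(z)|\le C(1+|z|^2)$ and $H_c(\phi)\le\rho(1-\cos\phi)$ for all $\phi$. Then
\[
 H_c(\phi)-H_c(-\phi)\le2\rho\sin\phi\qquad\text{for }0\le\phi\le\pi .
\]
\end{lemma}

\begin{proof}
We have $\rho(1-\cos\phi)=\max_{\zeta\in K_\rho}\Re(\zeta\E^{\I\phi})$, so the set $K$ of Theorem~\ref{thm:classical}(i) lies in $K_\rho$. Choose $\zeta\in K$ with $H_c(\phi)=\Re(\zeta\E^{\I\phi})$. Since $H_c(-\phi)\ge\Re(\zeta\E^{-\I\phi})$, the difference is at most $-2\Im\zeta\,\sin\phi\le2\rho\sin\phi$.
\end{proof}

The next two lemmas serve Theorem~\ref{thm:2}. The first is a one-sided Hardy-type theorem in which only the argument of a function is prescribed, modulo $\pi$. Half-space versions of Hardy's theorem that assume decay at two times are discussed in \cite{EKPV}. Removing a phase by means of its conjugate function is a standard device in the theory of Toeplitz kernels \cite{MP}.

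\begin{lemma}[Rigidity of a quadratic phase]\label{lem:phase}
Let $c$ be continuous on $\{\Im z\ge0\}$ and holomorphic in the interior, with $|c(z)|\le C\E^{\sigma(\Im z)^2}$ for some $0\le\sigma<1$. Suppose that
\[
 c(x)\,\E^{\I x^2/2-\I\psi(x)}\in\R\qquad\text{for all }x\ge T,
\]
where $\psi$ is real-valued, continuous and $O(1+|x|)$. Then $c=0$.
\end{lemma}

\begin{proof}
A real translation of the variable changes the quadratic phase by an affine function, which can be absorbed into $\psi$. We may thus assume $T=-2$, and we extend $\psi$ continuously to $\R$ by a constant. The function $\psi(t)/(1+t^2)$ is bounded, continuous and square-integrable. For $z=x+\I y$ with $y>0$, put
\[
 Q(z):=\frac1\pi\int_\R\frac{\psi(t)}{1+t^2}\,\frac{\mathrm dt}{t-z},\qquad G(z):=(1+z^2)Q(z).
\]
The Cauchy--Schwarz inequality gives $|Q(z)|\le Cy^{-1/2}$, so that
\begin{equation}\label{eq:G}
 |G(z)|\le C(1+|z|^2)\,y^{-1/2}.
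\end{equation}
Moreover, $\Im Q$ is a Poisson integral and $y\Re Q=O(y^{1/2})$. Hence
$\Im G=(1+x^2-y^2)\Im Q+2xy\Re Q$ extends continuously to the real axis, with boundary values $\psi$. Define
\[
 f(z):=c(z)\E^{\I z^2/2-G(z)}=\E^{-\Re G(z)}f_0(z),\qquad f_0(z):=c(z)\E^{\I z^2/2-\I\Im G(z)} .
\]
The function $f_0$ is continuous up to the real axis and real on $[-2,\infty)$.

We first reflect $f$. Fix $x_0>-2$. In a small upper half-disc about $x_0$ we have $|\Im G-\psi(x_0)|<\pi/3$, and therefore
\[
 \E^{-\Re G}\le2\Re\,\E^{\I\psi(x_0)-G}.
\]
The right-hand side is positive and harmonic. Its integrals over short horizontal segments centred at $x_0+\I y$ stay bounded as $y\downarrow0$, by the Poisson representation in a smaller half-disc shifted upwards by $y$. Since $\Im f_0(\cdot+\I y)\to0$ uniformly near $x_0$, it follows that $\Im f(\cdot+\I y)\to0$ in $L^1_{\mathrm{loc}}(-2,\infty)$. The odd extension of $\Im f$ is therefore harmonic: mollify in $x$, apply the Schwarz reflection principle and pass to the limit. Thus $f$ extends holomorphically to $\{\Re z>-2\}$, with $f(\bar z)=\overline{f(z)}$.

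By \eqref{eq:G}, we have $\log|f(z)|\le C(1+|z|^2)(1+|y|^{-1/2})$ off the real axis. Averaging the subharmonic function $\log|f|$ over unit discs gives $\log|f(z)|\le C(1+|z|^2)$ for $\Re z\ge0$. On the diagonals, \eqref{eq:G} and the symmetry of $f$ yield
\[
 \log|f(t\E^{\pm\I\pi/4})|\le-\tfrac12(1-\sigma)t^2+O(t^{3/2})\qquad(t\to\infty).
\]
Theorem~\ref{thm:classical}(iii), applied to $z\mapsto f(\sqrt z)$, shows that $f=0$. Hence $c=0$.
\end{proof}

For measurable $S\subset\R^m$, we regard $L^2(S)$ as the space of $L^2$-functions vanishing outside $S$.

\begin{lemma}[Compactness on sets of finite measure]\label{lem:compact}
Let $S$ have finite measure, and let $f_j\to0$ weakly in $L^2(S)$. Let $u\in L^2(\R^m)$, and let $W$ be bounded and uniformly continuous. Then
\[
 \|u\,\DD f_j\|_2\to0\qquad\text{and}\qquad\int_{\R^m}W\,(\DD f_j)^2\dd\xi\to0 .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:D}, the functions $\DD f_j$ are uniformly bounded and tend to zero pointwise. The first claim follows by dominated convergence.

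The norms $\|\DD f_j\|_2$ are bounded, and $W$ is a uniform limit of convolutions $W*\chi$ with Schwartz functions $\chi$. It thus suffices to prove the second claim for $W*\chi$. Completing the square gives
\[
 \Phi(x):=\FF\bigl(\wF^2\,(W*\chi)\bigr)(x)=(2\pi)^{-m/2}\E^{-\I x^2/4}\bigl((\wF^2*\chi)*W\bigr)(x/2).
\]
Here $\wF^2*\chi$ is a Schwartz function, so $\Phi$ is bounded. For Schwartz functions $f$, and by density for all $f\in L^1\cap L^2$, the convolution theorem gives
\[
 \int(W*\chi)(\DD f)^2\dd\xi=\gamma^2(2\pi)^{-m/2}\iint\Phi(x+y)\wF(x)\wF(y)f(x)f(y)\dd x\dd y .
\]
The kernel is square-integrable on $S\times S$. It therefore defines a compact operator on $L^2(S)$, which proves the claim.
\end{proof}

We turn to sequences. Let $\T=\R/\Z$. The \emph{spectrum} of a bounded sequence $c=(c_n)_{n\in\Z}$ is the support of the distribution $\hat c(t)=\sum_nc_n\E^{-2\pi\I nt}$ on $\T$. The sampling theorem of Beurling and Kahane, specialized to subsets of $\Z$, reads as follows.

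\begin{theorem}[Beurling--Kahane, see \cite{OU}]\label{thm:BK}
Let $A\subset\T$ be a closed arc of length $|A|<1$, and let $\Lambda\subset\Z$ satisfy
\[
 \liminf_{L\to\infty}\ \inf_{t\in\R}\frac{\#(\Lambda\cap[t,t+L])}{L}>|A| .
\]
Then there is $\eta>0$ such that $\sum_{n\in\Lambda}|c_n|^2\ge\eta\|c\|_2^2$ for all $c\in\ell^2(\Z)$ with spectrum in $A$.
\end{theorem}

We deduce that a sequence and its product with a discrete chirp cannot both have a short spectrum. The proof is modelled on the duality argument of Matei and Meyer for quasicrystals \cite{MM}.

\begin{lemma}[Uncertainty principle for discrete chirps]\label{lem:chirp}
Let $\theta\in\R$, and let $A,J\subset\T$ be closed arcs of length less than $\lambda(\theta)$. There is $\eta>0$ such that, for every $c\in\ell^2(\Z)$ with spectrum in $A$, the sequence $d_n=\E^{\I\pi\theta n^2}c_n$ satisfies
\[
 \int_{\T\setminus J}|\hat d(t)|^2\dd t\ge\eta\,\|c\|_2^2 .
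\]
\end{lemma}

\begin{proof}
Choose $\varepsilon>0$ such that the closed $\varepsilon$-neighbourhoods $A',J'$ of $A,J$ still have length less than $\lambda(\theta)$. For $t\in\T$, let
\[
 \Lambda_t:=\{n:t+n\theta\notin J\},\qquad\Lambda'_t:=\{n:t+n\theta\notin J'\}.
\]
If $\theta$ is irrational, then $\Lambda_t'$ has uniform density $1-|J'|$ by Weyl's equidistribution theorem. If $\theta$ has denominator $N$, then $\Lambda'_t$ is $N$-periodic, and $J'$ contains at most $\lfloor N/2\rfloor$ of the $N$ points $t+n\theta$. In both cases the density is at least $1/2>|A'|$, so Theorem~\ref{thm:BK} applies to $\Lambda'_t$ and $A'$. We have $\Lambda_t\supset\Lambda'_{s}$ whenever $|t-s|\le\varepsilon$. Letting $s$ run through a finite $\varepsilon$-net, we obtain a single $\eta>0$ such that
\begin{equation}\label{eq:unif}
 \sum_{n\in\Lambda_t}|y_n|^2\ge\eta\|y\|_2^2\qquad\text{for all $t\in\T$ and all $y\in\ell^2(\Z)$ with spectrum in $A'$.}
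\end{equation}

By density, we may assume $c\in\ell^1(\Z)$. Fix $\chi\in\ell^1(\Z)$ with $\|\chi\|_2=1$ and spectrum in $[-\varepsilon,\varepsilon]$, and define
\[
 y_n(t):=\chi_n\sum_{j\in\Z}c_{n+j}\,\E^{\I\pi\theta j^2-2\pi\I jt}.
\]
This is an absolutely convergent sum in $\ell^1(\Z)$ of multiples of the sequences $(\chi_nc_{n+j})_n$. Each of these has spectrum in $A'$, and so does $y(t)$. Taking $n+j$ as the summation index shows that $|y_n(t)|=|\chi_n|\,|\hat d(t+n\theta)|$. Hence \eqref{eq:unif} becomes
\[
 \sum_n|\chi_n|^2\bigl(\mathbf 1_{\T\setminus J}|\hat d|^2\bigr)(t+n\theta)\ \ge\ \eta\sum_n|\chi_n|^2|\hat d(t+n\theta)|^2 .
\]
Integration over $t\in\T$ gives the claim.
\end{proof}

\begin{lemma}[Optimality of $\lambda(\theta)$]\label{lem:optimal}
For all $\theta\in\R$ and $0<\varepsilon<1/2$, there is a rapidly decreasing sequence $c\ne0$, with spectrum in an arc of length $\lambda(\theta)+\varepsilon$, such that $\E^{\I\pi\theta n^2/2}c_n\in\R$ for all $n\in\Z$.
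\end{lemma}

\begin{proof}
It suffices to find $\omega\in[0,2\pi]$ and a sequence $q$ with spectrum in $[0,\lambda(\theta)]$ such that
\begin{equation}\label{eq:q}
 |q_0|=\sup_n|q_n|=1\qquad\text{and}\qquad\E^{\I\pi\theta n^2/2+\I\omega n}q_n\in\R\quad\text{for all }n.
\end{equation}
Indeed, we can then take $c_n=\E^{\I\omega n}\chi_nq_n$, where $\chi$ is real and rapidly decreasing, has spectrum in $[-\varepsilon/2,\varepsilon/2]$ and satisfies $\chi_0\neq0$.

Let $\theta$ be rational with denominator $N$, and put $M=\lfloor N/2\rfloor$. The sequences $q_n=\sum_{j=0}^Ms_j\E^{2\pi\I jn/N}$ with $s_j\in\C$ form a real vector space of dimension $2M+2>N$. Replacing $n$ by $n+N$ multiplies $\E^{\I\pi\theta n(n-N)/2}q_n$ by $\E^{\I\pi\theta Nn}=\pm1$. Requiring this expression to be real for all $n$ therefore amounts to $N$ real linear equations, which have a nonzero solution. Now shift the index so that $|q_n|$ is maximal at $n=0$, and multiply by a suitable constant. This preserves the spectrum and changes only the linear term of the phase, so we obtain \eqref{eq:q}.

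For irrational $\theta$, take rationals $\theta_j\to\theta$ and corresponding solutions $q^{(j)},\omega_j$ of \eqref{eq:q}. Along a subsequence, $\omega_j$ converges and $q^{(j)}$ converges pointwise and boundedly. The limit satisfies \eqref{eq:q}. Its spectrum lies in $[0,1/2]$, because the Fourier series converge as distributions.
\end{proof}

\section{Proof of the main results}\label{S4}

All three proofs start from the polarization identity
\begin{equation}\label{eq:polar}
 |u|^2-|\tilde u|^2=2\Re\bigl(\bar s\,(u-\tilde u)\bigr),\qquad s=\tfrac12(u+\tilde u).
\end{equation}
Once the mean wave $s$ is fixed, equality of two holograms is a real-linear condition on the difference of the waves. This condition is preserved when the difference is multiplied by a real-valued function.

\begin{proof}[Proof of Theorem~\ref{thm:1}]
Replacing $h$ by $wh$, we may assume $w=1$. By Lemma~\ref{lem:PW}(i), the functions $F(h)$ and $\Flin(h)$ are well-defined and real-analytic. They are thus determined by their values on any set of positive measure. The map $f\mapsto\overline{f(-\,\cdot)}$ conjugates Fourier transforms, and it preserves both $\GG_a$ and compactness of supports. We may therefore assume that $\alpha=-\kappa-\I\mu$ with $\mu\ge0$.

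\emph{Uniqueness.} Suppose that $h\ne\tilde h$ in $\GG_a$ have the same data. We show that $\mu\le\rho$ in the case of $\Flin$ and $\mu\le B_\rho(\kappa)$ in the case of $F$. The entire function $\FF(\check p)\FF(h-\tilde h)$ is nonzero. Hence there is $\xi'\in\R^{m-1}$ such that neither of
\[
 q(z):=\FF(\check p)(z,\xi')\,\E^{\alpha\xi'^2},\qquad c(z):=\FF(h-\tilde h)(z,\xi')
\]
vanishes identically. Put $v(z):=\frac12\FF(h+\tilde h)(z,\xi')$ in the case of $F$, and $v:=0$ in the case of $\Flin$. By \eqref{eq:polar} and analytic continuation,
\begin{equation}\label{eq:entire}
 -c^*q\,\E^{\alpha z^2}=c\,q^*\E^{\bar\alpha z^2}+c\,v^*+c^*v\qquad\text{on }\C .
\end{equation}
The function $q$ has exponential type by the Paley--Wiener--Schwartz theorem. Letting $b\uparrow a$ in Lemma~\ref{lem:PW}(i), we see that $H_c$, $H_v$ and $H_{v^*}$ are at most $2\rho\sin^2(\phi/2)=\rho(1-\cos\phi)$.

We compare the growth of the two sides of \eqref{eq:entire}, using Theorem~\ref{thm:classical}(ii) for the factor $q$ on the left. For almost every $\phi\in(0,\pi)$, this gives
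\[
 H_c(-\phi)+\Re(\alpha\E^{\I\phi})\le\max\{H_c(\phi),H_c(-\phi)\}+\max\{\Re(\bar\alpha\E^{\I\phi}),\,\rho(1-\cos\phi)\}.
\]
By Lemma~\ref{lem:asym} and continuity, it follows that
\begin{equation}\label{eq:key}
 -\kappa\cos\phi+\mu\sin\phi\le2\rho\sin\phi+\max\{-\kappa\cos\phi-\mu\sin\phi,\ \rho(1-\cos\phi)\}
\end{equation}
for all $\phi\in(0,\pi)$. In the case of $\Flin$, the second entry of the maximum is absent, and \eqref{eq:key} reads $\mu\le\rho$.

In the case of $F$, we may assume $\mu>\rho$, since $B_\rho\ge\rho$. Then \eqref{eq:key} cannot hold with the first entry of the maximum for any $\phi\in(0,\pi)$. Hence
\[
 (\rho-\kappa)\cos\phi+(\mu-2\rho)\sin\phi\le\rho\qquad\text{for all }\phi\in(0,\pi).
\]
Letting $\phi\to0$ and $\phi\to\pi$ gives $0\le\kappa\le2\rho$. If $\mu>2\rho$, then maximizing over $\phi$ gives $(\rho-\kappa)^2+(\mu-2\rho)^2\le\rho^2$. In either case, $\mu\le2\rho+\sqrt{\kappa(2\rho-\kappa)}=B_\rho(\kappa)$.

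\emph{Non-uniqueness.} First let $\mu\le\rho$. Then $-\rho-\I\mu\in K_\rho$. By Lemma~\ref{lem:PW}(ii), the formula $\FF h_\pm=\pm\I\FF(\check p)\E^{(-\rho-\I\mu)\xi^2}$ defines two distinct elements of $\GG_a$. The total waves are
\[
 \FF(\check p)\,\E^{-\I\mu\xi^2}\bigl(\E^{-\kappa\xi^2}\pm\I\E^{-\rho\xi^2}\bigr),
\]
and $|\FF h_+|=|\FF h_-|$. Thus $F(h_+)=F(h_-)$ and $\Flin(h_+)=\Flin(h_-)$.

It remains to treat $F$ when $0\le\kappa\le2\rho$ and $\rho<\mu\le2\rho+\mu_0$, where $\mu_0:=\sqrt{\kappa(2\rho-\kappa)}\le\rho$. Both
\[
 \zeta_1:=-\kappa+\I\mu_0\qquad\text{and}\qquad\zeta_2:=-\rho-\tfrac\I2(\mu-\mu_0)
\]
lie in $K_\rho$. Define $h_\pm\in\GG_a$ by $\FF h_\pm=\FF(\check p)(\E^{\zeta_1\xi^2}\pm\I\E^{\zeta_2\xi^2})$. The total waves are now
\[
 \FF(\check p)\,\E^{-\I(\mu-\mu_0)\xi^2/2}\Bigl(2\E^{-\kappa\xi^2}\cos\frac{(\mu+\mu_0)\xi^2}{2}\pm\I\E^{-\rho\xi^2}\Bigr),
\]
and their moduli again coincide.
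\end{proof}

For part (b) of the next proof, we adapt the translation argument of Amrein and Berthier \cite{AB}.

\begin{proof}[Proof of Theorem~\ref{thm:2}]
Put $g:=h-\tilde h$, $v:=\frac12\DD(h+\tilde h)$ and $s:=r+v$. By \eqref{eq:polar}, we have $\Re(\bar s\,\DD g)=0$ wherever the holograms agree.

(a) Fix $\xi'\in\R^{m-1}$, and let $c(z):=\FF(\wF g)(z,\xi')$. For $y=\Im z\ge0$, the modulus $|\E^{-\I zx_1}|=\E^{yx_1}$ is at most $1$ if $x_1\le0$, and at most $\E^{ax_1^2+y^2/(4a)}$ if $x_1>0$. Hence $c$ is continuous on the closed upper half-plane, holomorphic in the interior and bounded by $C\E^{\sigma y^2}$ with $\sigma=1/(4a)<1$.

The function $v$ is continuous and vanishes at infinity. Thus $x\mapsto s(x,\xi')$ is uniformly continuous, and it is bounded away from zero on a half-line $[T',\infty)$ with $T'>T$. A continuous argument $\psi_0$ of this function on the half-line is uniformly continuous, and so it is $O(1+|x|)$. By \eqref{eq:D}, the relation $\Re(\bar s\,\DD g)=0$ says that $c(x)\E^{\I x^2/2-\I\psi(x)}$ is real for $x\ge T'$, where $\psi$ differs from $\psi_0$ by a constant. Lemma~\ref{lem:phase} gives $c=0$. Since $\xi'$ was arbitrary, $g=0$.

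(b) Let $E$ be the set on which the holograms differ. For a set $S$ of finite measure, consider the real vector space
\[
 \mathcal N(S):=\{f\in L^2(S):\ \Re(\bar s\,\DD f)=0\text{ a.e.\ outside }E\}.
\]
We claim that it has finite dimension. Put $\omega:=r/|r|$, which is uniformly continuous, and $u:=|v|/|r|+\mathbf 1_E\in L^2$. Every $f\in\mathcal N(S)$ satisfies $|\Re(\bar\omega\,\DD f)|\le u|\DD f|$ almost everywhere. We square this, use $2(\Re z)^2=|z|^2+\Re(z^2)$ and integrate, to obtain
\[
 \|f\|_2^2+\Re\int\bar\omega^2(\DD f)^2\dd\xi\le2\|u\,\DD f\|_2^2 .
\]
An infinite sequence in $\mathcal N(S)$ that is orthonormal for $\Re\langle\cdot,\cdot\rangle$ would tend weakly to zero. Lemma~\ref{lem:compact} would then give $1\le0$. This proves the claim.

Now suppose that $g\ne0$, and let $S_0:=\{g\neq0\}$. For $t>0$, define $g_t$ by
\[
 (\wF g_t)(x)=\tfrac12(\wF g)(x+te_1)+\tfrac12(\wF g)(x-te_1),\qquad\text{so that}\qquad\DD g_t=\cos(t\xi_1)\,\DD g .
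\]
By continuity of translation in $L^1$, we can choose distinct $t_j>0$ such that each set $(S_0\pm t_je_1)\setminus S_0$ has measure less than $2^{-j}$. The union $S$ of all these translates has finite measure, and all $g_{t_j}$ lie in $\mathcal N(S)$. They are linearly independent, because a nontrivial finite combination of the functions $\cos(t_j\xi_1)$ is nonzero almost everywhere. This contradicts the claim.

\emph{Counterexamples.} If $\DD g$ is purely imaginary, then $I_1(g)=I_1(-g)$. The function
\begin{equation}\label{eq:gauss}
 g(x)=\I\,(1-\I)^{-m/2}\exp\bigl(-\tfrac{1+\I}{4}(x+e_1)^2\bigr)\qquad\text{satisfies}\qquad\DD g(\xi)=\I\,\E^{-(\xi+e_1)^2/2},
\end{equation}
and $|g|\E^{x_1^2/4}$ is integrable over $\{x_1>0\}$. This settles the case $a=1/4$.

For $m\geq2$, let $f=f_1\otimes\dots\otimes f_m$ be a product of nonzero Schwartz functions on $\R$ such that $f_1$ and $\DD^{-2}\bar f_2$ are supported in $(-\varepsilon,\varepsilon)$. Then $g:=f-\DD^{-2}\bar f$ is supported in the cross, and $\DD g=\DD f-\overline{\DD f}$ is purely imaginary. The function $\DD^{-2}\bar f_1$ is real-analytic and nonzero, so $g$ does not vanish identically on $\{|x_1|>\varepsilon\}$.
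\end{proof}

On a lattice, the quadratic term is small except at finitely many points. We remove these points with a real multiplier.

\begin{proof}[Proof of Theorem~\ref{thm:3}]
Put $\theta=\tau^2/\pi$, and label the coordinates so that $\ell_j$ is the side length in direction $j$.

(a) Choose $\varepsilon>0$ such that the side lengths of $\Omega':=\Omega+[-\varepsilon,\varepsilon]^m$ still satisfy both strict inequalities. We first show that there is $\eta_0>0$ such that
\begin{equation}\label{eq:linear}
 \sum_{n\in\Z^m}|\Re\DD f(\tau n)|^2\ge\eta_0^2\sum_{n\in\Z^m}|\DD f(\tau n)|^2\qquad\text{for all }f\in L^2(\Omega').
\end{equation}
The numbers $c_n:=\FF(\wF f)(\tau n)$ are, up to a constant factor, the Fourier coefficients of $\wF f$ on a cube of side $2\pi/\tau$ containing $\Omega'$. They are therefore square-summable, and they all vanish only if $f=0$. Write $n=(n_1,n')$ and fix $n'$. As a sequence in $n_1$, $c$ has spectrum in a closed arc $A$ that does not depend on $f$ or $n'$, with
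\[
 |A|=\tau(\ell_1+2\varepsilon)/(2\pi)<\lambda(\theta).
\]
The conjugate sequence has spectrum in $-A$. By \eqref{eq:D},
\[
 2|\Re\DD f(\tau n)|=\bigl|\gamma^2\E^{\I\pi\theta n'^2}\,\E^{\I\pi\theta n_1^2}c_n+\bar c_n\bigr| .
\]
We apply Parseval's identity in $n_1$ and keep only the frequencies in $\T\setminus(-A)$, to which $\bar c$ does not contribute. Lemma~\ref{lem:chirp} with $J=-A$ gives $4\sum_{n_1}|\Re\DD f(\tau n)|^2\ge\eta\sum_{n_1}|c_n|^2$. Summing over $n'$ proves \eqref{eq:linear}.

Now put $g:=h-\tilde h$ and $v:=\frac12\DD(h+\tilde h)$. By \eqref{eq:polar}, we have $|\Re\DD g|\le|v|\,|\DD g|$ wherever the holograms agree. Since $v$ vanishes at infinity, there is a finite set $Z\subset\tau\Z^m$ such that
\[
 |\Re\DD g|\le\tfrac12\eta_0|\DD g|\qquad\text{on }\tau\Z^m\setminus Z .
\]
Take a real Schwartz function $\chi_0\neq0$ whose Fourier transform is supported in $[-\varepsilon,\varepsilon]^m$. Then $\chi(\xi):=\chi_0(\xi)\prod_{y\in Z}|\xi-y|^2$ has the same properties and vanishes on $Z$. By the convolution theorem, $\chi\,\DD g=\DD f$ for a smooth function $f$ supported in $\Omega'$. This function satisfies $|\Re\DD f|\le\frac12\eta_0|\DD f|$ at \emph{every} lattice point. By \eqref{eq:linear}, all samples of $\DD f$ vanish, and so $f=0$. The real-analytic function $\chi$ is nonzero almost everywhere, and we conclude that $g=0$.

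(b) It suffices to find a smooth $g\ne0$, supported in a translate of $\Omega$, such that $\Re\DD g=0$ on $\tau\Z^m$. We can then take $h=g$ and $\tilde h=-g$.

If $\ell_m>2\pi/\tau$, let $\wF g=\varphi-\varphi(\cdot-2\pi e_m/\tau)$ with a sufficiently narrow bump function $\varphi$. Then $\DD g$ vanishes on the lattice.

If $\ell_1>\ell_\tau$, take the sequence $c$ of Lemma~\ref{lem:optimal} with $\varepsilon$ so small that $\ell_\tau+2\pi\varepsilon/\tau<\ell_1$. The function $\hat c$ is smooth and supported in an arc of length $\lambda(\theta)+\varepsilon<1$. Hence $c_n=\gamma\FF(\wF g_0)(\tau n)$ for a smooth function $g_0\neq0$ on $\R$, supported in an interval shorter than $\ell_1$. The samples $\DD g_0(\tau n)=\E^{\I\pi\theta n^2/2}c_n$ are real, so $g=\I\,g_0\otimes\dots\otimes g_0$ has the required properties.
\end{proof}

The remaining proof uses the known fact that integer-valued functions in $H^{1/2}$ are constant \cite{Brezis}. We include the short argument for the case we need.

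\begin{proof}[Proof of Corollary~\ref{cor:2}]
For an object in the given class, $o_\vartheta-1$ is integrable and supported in a strip $\{|x_1|\le R\}$. By Theorem~\ref{thm:2}(a), two objects with the same data have the same $o_\vartheta$ for all $\vartheta\in V$. In the compactly supported case, we use Theorem~\ref{thm:1} instead. Let $f$ be the difference of the two objects, multiplied by $k/(2\pi)$. Then $\RR_\vartheta f$ is integer-valued almost everywhere for every $\vartheta\in V$.

By Fubini's theorem, almost every slice $f_0$ of $f$ parallel to the $(x_1,z)$-plane is bounded and compactly supported, and its projections $u_\vartheta$ are integer-valued for almost all $\vartheta\in V$. The Fourier slice theorem and Plancherel's identity give
\[
 \int_{\mathbb S^1}\int_\R|\xi|\,|\FF u_\vartheta(\xi)|^2\dd\xi\dd\vartheta=C\|f_0\|_2^2<\infty .
\]
Consequently, $\int_0^1t^{-2}\|u_\vartheta(\cdot+t)-u_\vartheta\|_2^2\dd t$ is finite for almost every $\vartheta$. On the other hand, an integer-valued function $u$ supported in $[-R,R]$ satisfies
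\[
 \|u(\cdot+t)-u\|_2^2\ge\|u(\cdot+t)-u\|_1\ge\frac{2\|u\|_1}{\lceil2R/t\rceil},
\]
since $\lceil2R/t\rceil$ translations by $t$ separate the supports. The integral therefore diverges unless $u=0$. Thus $u_\vartheta=0$ for almost all $\vartheta\in V$, and the real-analytic function $\FF f_0$ vanishes on a set of positive measure. It follows that $f_0=0$, and hence $f=0$.
\end{proof}

\section{Conclusions}\label{S5}

Uniqueness from a single hologram needs much less than compact support. For the reference waves of \cite{M15}, Theorem~\ref{thm:1} gives the exact Gaussian decay rate, including the behaviour at the threshold. It also shows that the nonlinear problem can be ambiguous on spaces where its linearization at zero is injective. For references bounded away from zero, Theorem~\ref{thm:2} needs neither analyticity of the beam nor a decay rate for the objects themselves. Theorem~\ref{thm:3} shows that lattice data are enough, with a critical support width that depends on the arithmetic of $k\Delta^2/(\pi d)$.

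Some questions remain. Theorem~\ref{thm:3} does not decide the cases of equality in the side lengths, and it treats only boxes and point samples. Corollary~\ref{cor:2} needs a set of angles of positive measure. Finally, all results here concern exact data, and we have not estimated how the conditioning deteriorates near the thresholds.

\begin{thebibliography}{99}

\bibitem{AB} Amrein W O and Berthier A M. On support properties of $L^p$-functions and their Fourier transforms. \emph{J. Funct. Anal.}, 24:258--267, 1977.

\bibitem{Ben} Benedicks M. On Fourier transforms of functions supported on sets of finite Lebesgue measure. \emph{J. Math. Anal. Appl.}, 106:180--183, 1985.

\bibitem{Brezis} Brezis H. How to recognize constant functions. Connections with Sobolev spaces. \emph{Russian Math. Surveys}, 57:693--708, 2002.

\bibitem{EKPV} Escauriaza L, Kenig C E, Ponce G and Vega L. Uniqueness properties of solutions to Schr\"odinger equations. \emph{Bull. Amer. Math. Soc.}, 49:415--442, 2012.

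\bibitem{Fann} Fannjiang A. 3D tomographic phase retrieval and unwrapping. \emph{Inverse Problems}, 40, 2024.

\bibitem{GKR} Grohs P, Koppensteiner S and Rathmair M. Phase retrieval: uniqueness and stability. \emph{SIAM Rev.}, 62:301--350, 2020.

\bibitem{Hardy} Hardy G H. A theorem concerning Fourier transforms. \emph{J. London Math. Soc.}, 8:227--231, 1933.

\bibitem{HKM} Hohage T, Karimi M and M\"uller B. Holographic X-ray phase contrast imaging with partial coherence: uniqueness and reconstructions from intensity correlations. arXiv:2605.30146, 2026.

\bibitem{HNS} Hohage T, Novikov R G and Sivkin V N. Phase retrieval and phaseless inverse scattering with background information. \emph{Inverse Problems}, 40:105007, 2024.

\bibitem{JL} Jonas P and Louis A K. Phase contrast tomography using holographic measurements. \emph{Inverse Problems}, 20:75--102, 2004.

\bibitem{KST} Klibanov M V, Sacks P E and Tikhonravov A V. The phase retrieval problem. \emph{Inverse Problems}, 11:1--28, 1995.

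\bibitem{Levin} Levin B Ya. \emph{Lectures on Entire Functions}. American Mathematical Society, 1996.

\bibitem{MP} Makarov N and Poltoratski A. Beurling--Malliavin theory for Toeplitz kernels. \emph{Invent. Math.}, 180:443--480, 2010.

\bibitem{M15} Maretzke S. A uniqueness result for propagation-based phase contrast imaging from a single measurement. \emph{Inverse Problems}, 31:065003, 2015. arXiv:1409.4794.

\bibitem{M18} Maretzke S. Locality estimates for Fresnel-wave-propagation and stability of X-ray phase contrast imaging with finite detectors. \emph{Inverse Problems}, 34:124004, 2018. arXiv:1805.06185.

\bibitem{MH17} Maretzke S and Hohage T. Stability estimates for linearized near-field phase retrieval in X-ray phase contrast imaging. \emph{SIAM J. Appl. Math.}, 77:384--408, 2017.

\bibitem{MM} Matei B and Meyer Y. Simple quasicrystals are sets of stable sampling. \emph{Complex Var. Elliptic Equ.}, 55:947--964, 2010.

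\bibitem{NN} Nair A V and Novikov R G. A holographic uniqueness theorem for the two-dimensional Helmholtz equation. \emph{J. Geom. Anal.}, 35:123, 2025.

\bibitem{Natterer} Natterer F. \emph{The Mathematics of Computerized Tomography}. SIAM, 2001.

\bibitem{Nov} Novikov R G. A holographic uniqueness theorem. \emph{Proc. Steklov Inst. Math.}, 325:218--223, 2024.

\bibitem{OU} Olevskii A and Ulanovskii A. \emph{Functions with Disconnected Spectrum}. American Mathematical Society, 2016.

\bibitem{Paganin} Paganin D. \emph{Coherent X-Ray Optics}. Oxford University Press, 2006.

\bibitem{SS} Stein E M and Shakarchi R. \emph{Complex Analysis}. Princeton University Press, 2003.

\bibitem{Titch} Titchmarsh E C. \emph{The Theory of Functions}, 2nd edition. Oxford University Press, 1939.

\bibitem{YPB} Yang F, Pohl V and Boche H. Phase retrieval via structured modulations in Paley--Wiener spaces. arXiv:1302.4258, 2013.

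\end{thebibliography}

\end{document}
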